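# Sharp Thresholds for the Subdifferential Sum Rule of Random Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and So proved that the Clarke sum rule for a difference of convex piecewise affine functions is exact if and only if the two subdifferentials are *compatible* polytopes. We ask how often this happens. For two maxima of $m$ and $n$ random unit linear forms on $\mathbb R^d$, the known sufficient condition, transversality, fails once $m+n>d+2$. We show that the sum rule survives exponentially longer, and that its threshold is
$$\sqrt{m^{2/d}-1}+\sqrt{n^{2/d}-1}=1.$$
For $m=n$, this is $(\sqrt5/2)^d$ pieces. Beyond the threshold, the rule fails by a constant in Hausdorff distance. Along a fixed direction, however, the stationarity test based on the rule stays asymptotically correct until a second threshold, at $(3/2)^{d/2}$ pieces. We determine both thresholds for signed sums of any fixed number of maxima, as well as the size of the Clarke subdifferential after the second one. A byproduct is the exponential threshold for $k$-neighborliness of random points on the sphere or in the ball, for each fixed $k\ge2$.

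**Keywords:** Subdifferential Calculus; Piecewise Affine Functions; Compatible Polytopes; Random Polytopes; Phase Transitions

## 1 Introduction

For convex piecewise affine (PA) functions $h,g:\mathbb R^d\to\mathbb R$, the Clarke subdifferential satisfies
$$\partial(h-g)(x)\subseteq\partial h(x)-\partial g(x).\tag{1.1}$$
The point $x$ is *stationary* if the left side contains $0$, and *DC-critical* if the right side does. For nested sums and maxima, Tian and So [12] showed that the first property is NP-hard to test, while the second can be tested in polynomial time. Their *sum rule relaxation* (SRR) tests the second in place of the first. It is correct for every linear perturbation of $h-g$ exactly when (1.1) is an equality.

**Motivation.** Polytopes $A,B$ are *compatible* if $a+b$ is a vertex of $A+B$ whenever $a\in A$, $b\in B$, and $a-b$ is a vertex of $A-B$. They are *transversal* if the subspaces parallel to their affine hulls meet only at $0$.

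**Fact 1.1** (cf. [12, Section 4]). *Equality holds in (1.1) if and only if $\partial h(x)$ and $\partial g(x)$ are compatible. Transversal polytopes are compatible, and the converse holds for zonotopes.*

For PA functions, transversality subsumes the classical conditions for the sum rule. In [12], it is separated from compatibility by one example, a simplex and a segment in $\mathbb R^4$. This leaves open whether such pairs are rare or typical.

> *How many pieces can two random convex PA functions have before the sum rule breaks?*

### 1.1 Our Results

The basic case is
$$f(x)=\max_{j\le m}\langle a_j,x\rangle-\max_{j\le n}\langle b_j,x\rangle,$$
with independent uniform unit vectors $a_j,b_j$. We work at the origin, where all pieces meet. Almost surely, transversality holds if and only if $m+n\le d+2$. Table 1 shows what happens for $m=n$.

| $\lim m^{1/d}$ | sum rule | SRR for tilts along a fixed direction |
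|---|---|---|
| below $\sqrt5/2$ | exact | correct |
| between $\sqrt5/2$ and $\sqrt{3/2}$ | fails by a constant | asymptotically correct |
| above $\sqrt{3/2}$ | fails by a constant | wrong on an interval of tilts |

*Table 1. The three phases. Each statement holds with probability tending to one.*

More generally, consider a signed sum of $k$ maxima with $m_1,\dots,m_k$ pieces. Put $s_i=\lim(m_i^{2/d}-1)^{1/2}$ and
$$\Phi(s):=\inf_{\zeta>0}\ \frac1\zeta\prod_{i=1}^k(1+\zeta s_i^2).\tag{1.2}$$
For $k=2$, this equals $(s_1+s_2)^2$.

#### 1.1.1 Positive Results

**Theorem** (Informal; cf. Theorem 3.1(a)). *If $\Phi(s)<1$, then the sum rule is exact with high probability.*

Thus two maxima with $m$ pieces each need only dimension about $8.96\ln m$, whereas transversality needs dimension $2m-2$.

#### 1.1.2 Negative Results

**Theorem** (Informal; cf. Theorem 3.1(b)). *If $\Phi(s)>1$, then with high probability some linear tilt makes the origin DC-critical while all its Clarke subgradients have norm at least a positive constant.*

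This tilt depends on the data. Tilts chosen in advance have a later threshold. Let $P$ and $Q$ be the sums of $s_i^2$ over the convex and the concave terms, respectively.

**Theorem** (Informal; cf. Theorem 4.1). *Along a fixed direction, the two sides of (1.1) have the same limiting radius if and only if $4PQ\le1$.*

We also compute both radii. For two maxima with $s_1=s_2=s$ and $s^2\ge1/2$, their ratio is $\sqrt{4s^2-1}/(2s^2)$.

### 1.2 Our Techniques

**Locating the threshold.** In the basic case, the piece $a_j$ is maximal on a spherical Voronoi cell of angular radius about $\theta_1=\arcsin m^{-1/d}$. Likewise, the cells of the $b_j$ have radius about $\theta_2=\arcsin n^{-1/d}$. The largest angle between an $a$ and a $b$ is about $\pi-\arcsin(mn)^{-1/d}$. It equals $\theta_1+\theta_2$ when $\cot\theta_1+\cot\theta_2=1$, which suggests the threshold.

**Exactness.** Cells are not caps, and a few unusually placed neighbors can cut a cell short. Among exponentially many cells, this does happen. We therefore argue deterministically. If some cells fail to meet, the optimality conditions of a convex program yield a bounded set of points that spans an unusually small volume. Below the threshold, a first-moment bound shows that no such set exists.

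**Failure.** Disjoint cells do not by themselves violate compatibility. The cells must also meet after those of the concave terms are reflected. We construct a Gram matrix with both properties and find an approximate copy of it in the sample.

### 1.3 Related Work and Organization

**Nonsmooth calculus.** For support functions, $\partial(h-g)(0)$ is the Demyanov difference of the underlying sets [10]. Ye [15] studies the parameterized complexity of stationarity testing. We know of no earlier probabilistic study of compatibility.

**Random polytopes.** Extremal vertex counts of Minkowski sums and region counts of maxout layers are studied in [6, 8, 11], and expected region counts in [13]. Our two thresholds parallel the strong and weak thresholds of Donoho and Tanner [5], who treat a single polytope with subexponentially many vertices. Bárány and Füredi [1] found the threshold $2^{d/2}$ for random points in a ball to be in convex position, and they also investigated $k$-neighborliness. We have not found the exact base for $k\ge2$ in the literature.

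Several ingredients are known. For the inradius of a spherical random polytope, see [2], and for its extreme angles, see [3]. Counting tuples through their Gram determinant is used in lattice sieving [7]. Our second-moment argument follows the usual one for subgraphs of random graphs.

**Organization.** Section 2 sets up the model and the probabilistic tools. Sections 3 and 4 treat the two thresholds. Section 5 concludes.

## 2 Preliminaries

We write $\operatorname{vol}(v_1,\dots,v_r)$ for the square root of the Gram determinant. By Hadamard's inequality, it is at most $\prod\|v_i\|$. For an index set $T$, let $v_T=(v_i)_{i\in T}$, and let $G_T$ denote a principal submatrix. A symmetric matrix $M$ is *copositive* if $\lambda^\top M\lambda\ge0$ for all $\lambda\ge0$. "With high probability" (w.h.p.) refers to $d\to\infty$.

### 2.1 Random Piecewise Affine Functions

Fix $k\ge2$ and nonzero reals $w_1,\dots,w_k$ whose signs $\varepsilon_i$ are not all equal. Let $m_i=m_i(d)\ge2$, assume that
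$$s_i:=\lim_{d\to\infty}\sqrt{m_i^{2/d}-1}\in[0,\infty)$$
exists, and put
$$\sigma_i:=(1+s_i^2)^{-1/2}=\lim m_i^{-1/d},\qquad \tau_i:=s_i\sigma_i=\sqrt{1-\sigma_i^2},\qquad I:=\{i:s_i>0\}.$$
Let $a_{ij}$, for $i\in[k]$ and $j\in[m_i]$, be independent. They are either all uniform on the unit sphere or all uniform in the unit ball of $\mathbb R^d$. Our results hold in both models. Define
$$h_i(x):=\max_j\langle a_{ij},x\rangle,\qquad f:=\sum_iw_ih_i=h-g,$$
where $h$ collects the terms with $w_i>0$. The two sides of (1.1) at the origin are
$$K:=\partial f(0),\qquad R:=\partial h(0)-\partial g(0)=\sum_iw_iA_i,\qquad A_i:=\operatorname{conv}\{a_{ij}\}_j.$$

A *selection* is a tuple $J=(j_i)_i$. It determines the points $a_J=(a_{ij_i})_i$ and the vector $p_J=\sum_iw_ia_{ij_i}$. It is *active* if, at some $x$, every $a_{ij_i}$ is the unique maximizer in $h_i(x)$.

**Fact 2.1.** *Almost surely, $R=\operatorname{conv}\{p_J\}$ and $K=\operatorname{conv}\{p_J:J\text{ active}\}$.*

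Indeed, the open cones on which selections are active cover $\mathbb R^d$ up to a null set, and null sets may be ignored in the gradient formula for $\partial f$ [4, Theorem 2.5.1].

For vectors $(v_i)_{i\in I}$ with Gram matrix $G$, define the *margin*
$$\mu(G):=\max_{\|z\|\le1}\min_i\big(\langle v_i,z\rangle-\tau_i\big)=\min_{\lambda\ge0,\ \sum\lambda_i=1}\Big(\sqrt{\lambda^\top G\lambda}-\tau^\top\lambda\Big).$$
The equality is the minimax theorem. So $\mu$ is continuous, and $\mu(G)\ge0$ if and only if $G-\tau\tau^\top$ is copositive. If $\mu(G)>0$, then some unit vector $z$ in the span of the $v_i$ has $\langle v_i,z\rangle>\tau_i$ for all $i$.

### 2.2 Facts from Geometric Probability

In this subsection, $u\in\mathbb R^d$ is a deterministic unit vector.

**Fact 2.2** (Wishart Jacobian; cf. [9, Chapters 2 and 3]). *Let $y_1,\dots,y_r$ be independent sample points, with $d\ge r+2$. The Gram matrix $\widehat G$ of $(u,y_1,\dots,y_r)$ has density $c_{d,r}(\det\widehat G)^{(d-r-2)/2}$ with respect to Lebesgue measure on its free entries. The domain consists of the positive definite matrices with first diagonal entry $1$ and other diagonal entries equal to $1$ (sphere) or at most $1$ (ball).*

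The domain is bounded, and the essential supremum of the determinant on it is $1$. Hence $c_{d,r}=e^{o(d)}$ for fixed $r$. For fixed $t\in(0,1)$, it follows that
$$\Pr[\langle u,y_1\rangle\ge t]=(1-t^2)^{d/2}e^{o(d)},\qquad \Pr[\operatorname{vol}(u,y_1,\dots,y_r)\le t]\le t^de^{o(d)}.\tag{2.1}$$

**Lemma 2.3** (Typical samples). *Fix $\delta>0$ and $L\in\mathbb N$. Write $\sigma_a=\sigma_i$ for $a=a_{ij}$. The following hold w.h.p.*

*(a) Every nonempty set $S$ of at most $L$ sample points satisfies $\operatorname{vol}(S)\ge\operatorname{vol}(u,S)\ge\prod_{a\in S}e^{-\delta}\sigma_a$.*

*(b) For every $i\in I$ and every unit vector $x$, we have $h_i(x)\ge\tau_i-\delta$.*

*Proof.* Part (a) follows from (2.1) and a union bound. For (b), we may assume $\delta<\tau_i$. By (2.1), a fixed unit vector $x$ has $h_i(x)<\tau_i-\delta/2$ with probability at most $\exp(-e^{cd})$ for some $c>0$. Take a union bound over a $\delta/2$-net of size at most $(1+4/\delta)^d$, and use that $h_i$ is $1$-Lipschitz. ∎

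The next lemma is a converse to (a). Call a fixed family of unit vectors $u^\circ,(v_i)_{i\in I}$ *admissible* if
$$\operatorname{vol}(u^\circ,v_T)>\prod_{i\in T}\sigma_i\qquad\text{for all nonempty }T\subseteq I.$$

**Lemma 2.4** (Realization). *Let $(u^\circ,v)$ be admissible, let $z^\circ$ be a unit vector in its span, and let $\eta>0$. With probability $1-e^{-\Omega(d)}$, there are a selection $J=(j_i)_{i\in I}$ and a unit vector $z$ such that:*

*(a) the Gram matrices of $(u,a_J,z)$ and $(u^\circ,v,z^\circ)$ differ by at most $\eta$ in each entry;*

*(b) $|\langle a_{ij},z\rangle|\le\tau_i+\eta$ for all $i\in I$ and $j\ne j_i$.*

*The choice can be made equivariantly under orthogonal maps fixing $u$.*

*Proof.* Put $D_T=\operatorname{vol}(u^\circ,v_T)$. Choose $\beta>0$ with $e^{3\beta}\prod_T\sigma_i<D_T$ for all nonempty $T$. Let $U$ be a neighborhood of the Gram matrix of $(u^\circ,v)$ on which these volumes change by a factor of at most $e^\beta$.

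Call $J$ a *candidate* if the Gram matrix of $(u,a_J)$ lies in $U$. Write $z^\circ=c_0u^\circ+\sum c_iv_i$, and assign to each candidate the unit vector $z$ in the direction of $c_0u+\sum c_ia_{ij_i}$. If $U$ is small enough, then (a) holds.

By Fact 2.2, a selection is a candidate with probability $p\ge(e^{-\beta}D_I)^de^{o(d)}$. Condition on its points indexed by a nonempty set $T$. The conditional density of the remaining Gram entries is a ratio of two densities from Fact 2.2. So the conditional probability of being a candidate is at most
$$(e^{2\beta}D_I/D_T)^de^{o(d)}\le p\,(e^{3\beta}/D_T)^de^{o(d)}.$$
At most a fraction $\prod_Tm_i^{-1}$ of the pairs of selections agree exactly on $T$, and selections that agree nowhere are independent. Hence the number $X$ of candidates satisfies
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{T\ne\emptyset}\Big(\frac{e^{3\beta}\prod_T\sigma_i}{D_T}\Big)^de^{o(d)}=e^{-\Omega(d)}.$$

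Let $Y$ count the candidates that violate (b). The vector $z$ is independent of the unselected points, so (2.1) gives $\mathbb EY\le e^{-\Omega(d)}\mathbb EX$. By the Chebyshev and Markov inequalities, $X>\frac12\mathbb EX>Y$ with probability $1-e^{-\Omega(d)}$. Choose the lexicographically first candidate satisfying (b). ∎

**Fact 2.5** (Wendel [14]). *The convex hull of $N$ independent, rotation-invariant, almost surely nonzero vectors in $\mathbb R^n$ misses the origin with probability $2^{1-N}\sum_{j<n}\binom{N-1}{j}$.*

## 3 The Threshold for the Exact Sum Rule

### 3.1 Main Result

**Theorem 3.1** (Strong threshold). *Let $\Phi$ be as in (1.2).*

*(a) If $\Phi(s)<1$, then w.h.p. every selection is active. In particular, $K=R$, and the polytopes $\partial h(0)$ and $\partial g(0)$ are compatible.*

*(b) If $\Phi(s)>1$, then there is a constant $\gamma_0=\gamma_0(s,w)>0$ such that w.h.p. some $c\in R$ has $\operatorname{dist}(c,K)\ge\gamma_0$. In particular, the two polytopes are incompatible.*

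In case (b), the origin is DC-critical for $f-\langle c,\cdot\rangle$, although all its Clarke subgradients have norm at least $\gamma_0$. The threshold depends neither on the weights nor on which terms are concave.

### 3.2 Discussion

For $k=2$, the threshold is $s_1+s_2=1$. In particular, a random segment is compatible with a random polytope up to $2^{d/2+o(d)}$ vertices. For $k$ terms of equal size,
$$\Phi(s,\dots,s)=\frac{k^k}{(k-1)^{k-1}}\,s^2,$$
so the critical value of $\lim m^{1/d}$ is
$$B_k:=\Big(1+\frac{(k-1)^{k-1}}{k^k}\Big)^{1/2},\qquad B_2=\frac{\sqrt5}{2},\quad B_3=\sqrt{\frac{31}{27}}.$$

The vertices of $A_1+\dots+A_k$ correspond bijectively to the active selections, and $K\ne R$ forces an inactive selection. This gives the first of two geometric consequences.

**Corollary 3.2** (Minkowski sums). *W.h.p., $A_1+\dots+A_k$ has $m_1\cdots m_k$ vertices if $\Phi(s)<1$, and fewer if $\Phi(s)>1$.*

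**Corollary 3.3** (Neighborliness). *Fix $k\ge2$. Take $m$ independent uniform points on the sphere or in the ball, with $m^{1/d}\to b<\infty$. If $b<B_k$, then w.h.p. every set of at most $k$ points is the vertex set of a face of their convex hull. If $b>B_k$, then w.h.p. this fails.*

The proof of Corollary 3.3 is in Section 3.5.

### 3.3 Proof of Theorem 3.1(a) (Exactness)

The main step is deterministic.

**Proposition 3.4** (Volume criterion). *Let $\mathcal A$ be a finite subset of the unit ball. Give each $a\in\mathcal A$ a number $s_a\in(0,\bar s]$, and put $\sigma_a=(1+s_a^2)^{-1/2}$ and $\tau_a=s_a\sigma_a$. Let $\delta>0$ and $L\in\mathbb N$ satisfy $e^{2\delta L}>Le^{\bar s^2}$. Assume that*
$$\operatorname{vol}(S)\ge\prod_{a\in S}e^\delta\sigma_a\qquad\text{for all }S\subseteq\mathcal A\text{ with }1\le|S|\le L+k.\tag{3.1}$$
*Let $T\subseteq\mathcal A$ satisfy $1\le|T|\le k$ and $\prod_{a\in T}(1+\zeta s_a^2)<\zeta$ for some $\zeta>0$. Then some $z$ satisfies $\langle a,z\rangle>\tau_a$ for $a\in T$ and $\langle a,z\rangle\le\tau_a$ for $a\notin T$.*

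*Proof.* The hypothesis forces $\zeta>1$. Let $(\kappa,z)$ solve the convex program
$$\max\ \kappa\quad\text{s.t.}\quad\|z\|^2\le1,\qquad\langle a,z\rangle\ge\kappa\tau_a\ \ (a\in T),\qquad\langle a,z\rangle\le\tau_a\ \ (a\notin T).$$
We must show that $\kappa>1$. Suppose that $\kappa\le1$.

The point $(\kappa,z)=(-1,0)$ is strictly feasible. So there are multipliers $\lambda_a,\nu\ge0$, satisfying complementary slackness, with
$$\sum_{a\in T}\lambda_a\tau_a=1,\qquad\sum_{a\in T}\lambda_aa-\sum_{a\notin T}\lambda_aa=\nu z.\tag{3.2}$$
Let $T_0=\{a\in T:\lambda_a>0\}$, which is nonempty, and let $W=\{a\notin T:\lambda_a>0\}$.

*Step 1: $|W|<L$.* Otherwise, take $S\subseteq W$ with $|S|=L$. Each $a\in S$ has $\langle a,z\rangle=\tau_a$. Thus $z\ne0$, and the component of $a$ along $z/\|z\|$ is at least $\tau_a$.

Contract this direction by the factor $L^{-1/2}$. Every volume is multiplied by at least $L^{-1/2}$, and the image of $a$ has squared norm at most $\sigma_a^2+\tau_a^2/L$. By Hadamard's inequality,
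$$\operatorname{vol}(S)^2\le L\prod_{a\in S}\sigma_a^2(1+s_a^2/L)\le Le^{\bar s^2}\prod_{a\in S}\sigma_a^2.$$
This contradicts (3.1).

*Step 2: the set $S=T_0\cup W$ has too small a volume.* By Step 1 and (3.1), $S$ is linearly independent. So $\nu>0$, and hence $\|z\|=1$. Taking the inner product of the vector equation in (3.2) with $z$ gives
$$0<\nu=\kappa-\sum_{a\in W}\lambda_a\tau_a\le\kappa.$$

Let $a^\perp$ be the projection of $a$ onto $z^\perp$. Define a new family $S'$ by
$$a'=a^\perp+\sqrt\zeta\,\kappa\tau_az\quad(a\in T_0),\qquad a'=a^\perp\quad(a\in W).$$
By (3.2), we have $\sum_{T_0}\lambda_aa'-\sum_W\lambda_aa'=\sqrt\zeta\,\kappa z$.

Fix $a_0\in T_0$ and put $V=\operatorname{vol}(a^\perp:a\in S\setminus\{a_0\})$, with $V=1$ for the empty family. In each of $S$ and $S'$, replace the vector indexed by $a_0$ with the corresponding linear combination. This gives
$$\lambda_{a_0}\operatorname{vol}(S)=\nu V,\qquad\lambda_{a_0}\operatorname{vol}(S')=\sqrt\zeta\,\kappa V.$$
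Since $\nu\le\kappa$, we obtain $\zeta\operatorname{vol}(S)^2\le\operatorname{vol}(S')^2$.

For $a\in W$, we have $\|a'\|^2\le\sigma_a^2$. For $a\in T_0$, the bounds $\zeta>1$ and $0<\kappa\le1$ give
$$\|a'\|^2\le1+(\zeta-1)\tau_a^2=\sigma_a^2(1+\zeta s_a^2).$$
Hadamard's inequality now yields
$$\zeta\operatorname{vol}(S)^2\le\prod_{a\in S}\sigma_a^2\prod_{a\in T_0}(1+\zeta s_a^2)<\zeta\prod_{a\in S}\sigma_a^2,$$
again contradicting (3.1). ∎

*Proof of Theorem 3.1(a).* Choose $\zeta$ and $s_i'>s_i$ with $\prod_i(1+\zeta s_i'^2)<\zeta$. Put $\sigma_i'=(1+s_i'^2)^{-1/2}$. Choose $\delta>0$ with $e^{2\delta}\sigma_i'\le\sigma_i$ for all $i$, and then choose $L$ as in Proposition 3.4.

Give the point $a_{ij}$ the number $s_i'$. By Lemma 2.3(a), condition (3.1) holds w.h.p. On this event, the proposition applies to the points of every selection and shows that the selection is active. Facts 2.1 and 1.1 give the remaining claims. ∎

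### 3.4 Proof of Theorem 3.1(b) (Failure)

We first construct a configuration with margin zero. Note that $\Phi(s)$ depends only on $(s_i)_{i\in I}$.

**Lemma 3.5** (Critical configuration). *Suppose that $|I|\ge2$ and $\Phi(s)>1$. There are $\zeta>0$ and a Gram matrix $G^\circ$ of unit vectors, indexed by $I$, such that:*

*(a) $G^\circ_{ij}=(1-\zeta)\tau_i\tau_j$ for $i\ne j$;*

*(b) $G^\circ-\tau\tau^\top$ is positive semidefinite, and its kernel is spanned by a positive vector $\lambda^\circ$;*

*(c) $\det G^\circ_T>\prod_{i\in T}\sigma_i^2$ for all nonempty $T\subseteq I$.*

*Proof.* Put $\varphi_i=1+\zeta s_i^2$ and $\pi_i=1-1/\varphi_i$. Since $|I|\ge2$, we can choose $\zeta$ with $\sum_I\pi_i=1$. Define
$$\Delta=\operatorname{Diag}(\sigma_i^2\varphi_i),\qquad G^\circ=\Delta+(1-\zeta)\tau\tau^\top.$$
This matrix has unit diagonal and satisfies (a). We have $\zeta\tau_i^2/\Delta_{ii}=\pi_i$. So, for the unit vector $\omega=(\sqrt{\pi_i})_i$,
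$$G^\circ-\tau\tau^\top=\Delta^{1/2}(\mathrm{Id}-\omega\omega^\top)\Delta^{1/2}.$$
This proves (b), and shows that $G^\circ$ is a Gram matrix.

For (c), let $p=\sum_T\pi_i\in(0,1]$. The matrix determinant lemma gives
$$\frac{\det G^\circ_T}{\prod_T\sigma_i^2}=\Big(1-p+\frac p\zeta\Big)\prod_T\varphi_i.$$
We have $\prod_T\varphi_i\ge\prod_T(1+\pi_i)\ge1+p$, and also
$$\frac1\zeta\prod_T\varphi_i\ge\Phi(s)\prod_{I\setminus T}(1-\pi_i)\ge\Phi(s)\,p.$$
The ratio is therefore at least $(1-p)(1+p)+p^2\Phi(s)>1$. ∎

Let $C\ne0$ be a symmetric matrix with nonnegative entries. Whenever $G^\circ+\theta C$ is positive semidefinite,
$$\mu(G^\circ+\theta C)\ \text{ has the sign of }\theta.\tag{3.3}$$
To see this, evaluate $\lambda^\top(G^\circ-\tau\tau^\top)\lambda+\theta\lambda^\top C\lambda$ on $\lambda\ge0$. The first term is nonnegative and vanishes only on multiples of $\lambda^\circ$. Moreover, $\lambda^\top C\lambda\ge0$, with strict inequality at $\lambda^\circ$.

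*Proof of Theorem 3.1(b).* It suffices to find, w.h.p., a unit vector $z$ with
$$\max_{p\in K}\langle p,z\rangle\le\max_{p\in R}\langle p,z\rangle-\gamma_0.\tag{3.4}$$
Since $\Phi(0)=0$, the set $I$ is nonempty. We distinguish two cases.

*Case 1: both signs occur in $I$.* Let $C_{ij}=\tau_i\tau_j$ if $\varepsilon_i\ne\varepsilon_j$, and $C_{ij}=0$ otherwise. Put $G(\theta)=G^\circ+\theta C$ and $E=\operatorname{Diag}(\varepsilon_i)_{i\in I}$. By Lemma 3.5(a),
$$EG(\theta)E=G(\theta'),\qquad\theta'=2(\zeta-1)-\theta.$$
Choose $\theta<0$ if $\zeta\ge1$, and $\theta>0$ otherwise. Then $\theta$ and $\theta'$ have opposite signs.

For small $|\theta|$, the matrix $G(\theta)$ satisfies Lemma 3.5(c) and is therefore positive definite. The same holds for $G(\theta')$, which has the same principal minors. Let $G$ be the one of these two matrices whose parameter is negative. By (3.3),
$$\mu(G)<0<\mu(EGE).$$

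Take unit vectors $v_i$ with Gram matrix $G$, and a unit vector $u^\circ$ orthogonal to them. This family is admissible. Since $\mu(EGE)>0$, some unit vector $z^\circ$ in its span has $\varepsilon_i\langle v_i,z^\circ\rangle>\tau_i$ for all $i\in I$.

Apply Lemma 2.4 with any $u$ and a small $\eta$. For some constant $\gamma>0$, w.h.p. there are $J=(j_i)_{i\in I}$ and a unit vector $z$ such that $a_J$ has margin less than $-\gamma$ and
$$\varepsilon_i\langle a_{ij_i},z\rangle\ge\tau_i+2\gamma,\qquad|\langle a_{ij},z\rangle|\le\tau_i+\gamma\qquad(i\in I,\ j\ne j_i).\tag{3.5}$$

No active selection agrees with $J$ on $I$. Otherwise, by Lemma 2.3(b), some unit vector $x$ would have $\langle a_{ij_i},x\rangle=h_i(x)\ge\tau_i-\gamma$ for all $i\in I$, contrary to the bound on the margin.

The maximum of $\langle\cdot,z\rangle$ over $R$ is attained term by term. By (3.5), a selection that differs from $J$ at $i\in I$ loses at least $\gamma|w_i|$. Fact 2.1 now gives (3.4).

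*Case 2: only one sign occurs in $I$.* Replacing $f$ by $-f$ if necessary, assume that $w_i>0$ on $I$. Pick $\ell\notin I$ with $w_\ell<0$, and write $b_j=a_{\ell j}$. There are $e^{o(d)}$ such points.

We claim that there is an admissible family $(u^\circ,v)$ such that $v$ has positive margin and
$$\max_{\|x\|\le1}\ \min\Big\{-\langle u^\circ,x\rangle,\ \min_{i\in I}\big(\langle v_i,x\rangle-\tau_i\big)\Big\}<0.\tag{3.6}$$
By the minimax theorem, the left side is a continuous function of the Gram matrix.

If $I=\{i\}$, then $\Phi(s)=s_i^2$, so $\tau_i>1/\sqrt2$. Choose $\langle u^\circ,v_i\rangle\in(1/\sqrt2,\tau_i)$. The family is admissible, and the margin is $1-\tau_i>0$. Both $u^\circ$ and any $x$ in the unit ball with $\langle v_i,x\rangle\ge\tau_i$ make an angle less than $\pi/4$ with $v_i$. This gives (3.6).

If $|I|\ge2$, start with vectors $v_i$ whose Gram matrix is $G^\circ$. By Lemma 3.5(b), we have $\sum\lambda_i^\circ v_i=(\tau^\top\lambda^\circ)e$ for a unit vector $e$. Any $x$ in the unit ball with $\langle v_i,x\rangle\ge\tau_i$ for all $i$ has $\langle e,x\rangle\ge1$, so $x=e$. Put
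$$u^\circ=\alpha e+\sqrt{1-\alpha^2}\,e',$$
where $e'$ is a unit vector orthogonal to all $v_i$. For small $\alpha>0$, the family is admissible and satisfies (3.6). Both properties persist when the off-diagonal entries of $G^\circ$ are increased slightly. By (3.3), this makes the margin positive, and the claim follows.

Choose a unit vector $z^\circ$ in the span with $\langle v_i,z^\circ\rangle>\tau_i$ for all $i\in I$. By (3.6), we have $\langle u^\circ,z^\circ\rangle>0$. Condition on the points $b_j$, and apply Lemma 2.4 with
$$u=\frac{b_2-b_1}{\|b_2-b_1\|}.$$
For some constant $\gamma>0$, w.h.p. we obtain $J$ and $z$ such that (3.5) holds, $\langle u,z\rangle\ge2\gamma$, and the left side of (3.6) for $(u,a_J)$ is less than $-\gamma$.

By Lemma 2.3(b), every unit vector $x$ at which all points of $a_J$ are maximal then has $\langle u,x\rangle>0$, that is, $\langle b_2,x\rangle>\langle b_1,x\rangle$. So no active selection contains both $a_J$ and $b_1$.

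On the other hand, in probability,
$$\langle b_1,u\rangle\to-\tfrac1{\sqrt2},\qquad\langle b_2,u\rangle\to\tfrac1{\sqrt2},\qquad\max_{j\ge3}|\langle b_j,u\rangle|\to0.$$
By equivariance, the projection $z^\perp$ of $z$ onto $u^\perp$ is conditionally rotation-invariant in $u^\perp$. So (2.1) also gives $\max_j|\langle b_j,z^\perp\rangle|\to0$. Hence, w.h.p.,
$$-\langle b_1,z\rangle\ge-\langle b_j,z\rangle+\gamma\qquad\text{for all }j\ne1.$$
Together with (3.5), this shows that every selection omitting $b_1$ or a point of $a_J$ loses at least $\gamma\min_i|w_i|$ in direction $z$. This proves (3.4). ∎

### 3.5 Proof of Corollary 3.3

Let $b<B_k$. As in the proof of Theorem 3.1(a), Proposition 3.4 applies w.h.p., with the same number $s'$ for every point. It shows that each nonempty set of at most $k$ points is strictly separated from the others by a hyperplane. Hence every nontrivial affine dependence has more than $k$ positive coefficients.

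For $|T|\le k$, the affine hull of $T$ therefore misses the convex hull of the other points. So some hyperplane contains $T$ and has all other points strictly on one side. The set $T$ is also affinely independent, so it is the vertex set of a face.

Let $b>B_k$. Split the points into $k$ nearly equal groups, and lower the off-diagonal entries of $G^\circ$ slightly. By (3.3) and Lemma 2.4, w.h.p. some $k$ points, one from each group, have margin less than a constant $-\gamma<0$. If they lay in a face with outer unit normal $x$, each would be maximal in its group at $x$. This contradicts Lemma 2.3(b). ∎

## 4 The Threshold for Typical Stationarity Tests

### 4.1 Main Result

In this section, all $s_i$ are positive. Let $u$ be a deterministic unit vector, and consider the tilted functions
$$f_r(x):=f(x)-r\langle u,x\rangle,\qquad r\ge0.$$
The origin is stationary for $f_r$ if and only if $ru\in K$. The SRR accepts it if and only if $ru\in R$.

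Put $\rho_*=\sum_i|w_i|\tau_i$. Let $\rho$ be the maximum of $\sum_iw_it_i$ over $t\in\mathbb R^k$ and symmetric matrices $G$ with unit diagonal, subject to
$$G\succeq tt^\top,\qquad\det(G-tt^\top)_T\ge\prod_{i\in T}\sigma_i^2\ \ (\emptyset\ne T\subseteq[k]),\qquad G-\tau\tau^\top\text{ copositive}.\tag{4.1}$$
The pair $(t,G)$ encodes the Gram matrix $\begin{pmatrix}1&t^\top\\t&G\end{pmatrix}$ of a family $(u^\circ,v)$. The determinants in (4.1) are its principal minors $\operatorname{vol}(u^\circ,v_T)^2$. Since $\log\det$ is concave, the feasible set is convex. It is also compact, and it contains
$$t=0,\qquad G=\operatorname{Diag}(\sigma_i^2)+\tau\tau^\top.\tag{4.2}$$
The family encoded by (4.2) is admissible and has positive margin.

**Theorem 4.1** (Weak threshold). *Fix $r\ge0$, and let $P=\sum_{w_i>0}s_i^2$ and $Q=\sum_{w_i<0}s_i^2$.*

*(a) W.h.p., the origin is DC-critical for $f_r$ if $r<\rho_*$, and it is not if $r>\rho_*$.*

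*(b) If $r<\rho$, then w.h.p. $0\in\partial f_r(0)$. If $r>\rho$, then w.h.p. $\operatorname{dist}(0,\partial f_r(0))\ge(r-\rho)/2$.*

*(c) We have $\rho\le\rho_*$, with equality if and only if $4PQ\le1$.*

*(d) Suppose that half of the weights are $1$ and half are $-1$, and that all $s_i$ equal $s$ with $ks^2\ge1$. Then*
$$\frac\rho{\rho_*}=\frac1s\sqrt{1-\frac{k-1}{k}\,(ks^2)^{-1/(k-1)}}.$$

When $4PQ>1$, the SRR thus returns a false positive w.h.p. for each $r\in(\rho,\rho_*)$.

**Remark 4.2.** The two thresholds never coincide. Since $\prod_i(1+\zeta s_i^2)\ge(1+\zeta P)(1+\zeta Q)$, we have $\Phi(s)\ge(\sqrt P+\sqrt Q)^2\ge4\sqrt{PQ}$. So $\Phi(s)\le1$ implies $4PQ\le1/4$.

### 4.2 Proof of Theorem 4.1

(a) Fix a small $\delta>0$. By Lemma 2.3(b), w.h.p. each $A_i$ contains the ball of radius $\tau_i-\delta$ about the origin. By (2.1), w.h.p. $\max_j|\langle a_{ij},u\rangle|\le\tau_i+\delta$. Summing over $i$ proves both claims.

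(b) Suppose first that $r>\rho$. By Lemma 2.3, w.h.p. every active selection $J$ has margin at least $-\delta$ and satisfies
$$\operatorname{vol}(u,(a_J)_T)\ge\prod_{i\in T}e^{-\delta}\sigma_i\qquad\text{for all nonempty }T.$$
The Gram matrices that obey these conditions, with $\|a_{ij_i}\|\le1$, form compact sets. As $\delta\downarrow0$, these sets decrease to the set defined by (4.1) with diagonal entries at most $1$.

Raising the diagonal of $G$ to $1$ preserves (4.1), so the corresponding maxima of $\sum w_it_i$ converge to $\rho$. For small $\delta$, Fact 2.1 gives $\max_K\langle\cdot,u\rangle\le(r+\rho)/2$, as required.

Now suppose that $r<\rho$. Move an optimal solution of (4.1) slightly toward (4.2). This gives an admissible family with positive margin and $\sum w_it_i>r$. Choose a unit vector $z^\circ$ in its span with $\langle v_i,z^\circ\rangle>\tau_i$ for all $i$.

Split the sample into $N=3d$ disjoint groups, each with $\lfloor m_i/N\rfloor$ points of the $i$-th term. This does not change the limits $s_i$. Apply Lemma 2.4 to each group with a small $\eta$. W.h.p. all groups succeed, and group $n$ yields a selection $J_n$ and a unit vector $z_n$ such that:

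- $\langle p_{J_n},u\rangle>r$;
- the selected point of term $i$ has inner product greater than $\tau_i+\eta$ with $z_n$;
- the other points of term $i$ in that group have inner product at most $\tau_i+\eta$ with $z_n$.

The points outside group $n$ are independent of $z_n$. By (2.1), they also satisfy the last bound, except with probability $e^{-\Omega(d)}$. So w.h.p. every $J_n$ is active in the full sample.

Condition only on the success of all groups. The projections of $p_{J_1},\dots,p_{J_N}$ onto $u^\perp$ are then independent and, by equivariance, rotation-invariant. They are nonzero because $(u,a_{J_n})$ is linearly independent. By Fact 2.5, w.h.p. their convex hull contains $0$.

Thus w.h.p. $K$ contains $r'u$ for some $r'>r$. The same argument for $-u$ gives $-r''u\in K$ for some $r''>r$. By convexity, $ru\in K$.

(c) The constraints with $|T|=1$ give $|t_i|\le\tau_i$, so $\rho\le\rho_*$. Equality requires $t_i=\varepsilon_i\tau_i$ for all $i$. Then $G-tt^\top$ has diagonal entries $\sigma_i^2$ and determinant at least $\prod\sigma_i^2$. By the equality case of Hadamard's inequality, it is diagonal.

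Hence $\rho=\rho_*$ if and only if the vectors $v_i=\varepsilon_i\tau_ie_0+\sigma_ie_i$ have nonnegative margin, where $e_0,\dots,e_k$ are orthonormal. For $z=\sum_{i=0}^kz_ie_i$, the inequality $\langle v_i,z\rangle\ge\tau_i$ reads $z_i\ge s_i(1-\varepsilon_iz_0)$. So the margin is nonnegative exactly when
$$\min_{|z_0|\le1}\big[z_0^2+P(1-z_0)^2+Q(1+z_0)^2\big]=\frac{P+Q+4PQ}{P+Q+1}$$
is at most $1$. This is the condition $4PQ\le1$.

(d) Write $\sigma,\tau$ for the common values of $\sigma_i,\tau_i$. The program is invariant under permutations within each sign class, and under exchanging the two classes while negating $t$. By convexity, it has an optimal solution with $t=t_0\varepsilon$.

Put $H=G-tt^\top$. Since $\mathbf 1^\top t=0$, copositivity gives $\mathbf 1^\top H\mathbf 1\ge k^2\tau^2$. So the largest eigenvalue $y$ of $H$ satisfies $y\ge k\tau^2\ge\sigma^2$. Since $\det H\ge\sigma^{2k}$, the AM–GM inequality for the other eigenvalues gives
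$$k(1-t_0^2)=\operatorname{tr}H\ge y+(k-1)(\sigma^{2k}/y)^{1/(k-1)}.$$
The right side is increasing for $y\ge\sigma^2$. With $\beta=\sigma^2(ks^2)^{-1/(k-1)}$, we obtain
$$t_0^2\le\sigma^2-\tfrac{k-1}{k}\beta.\tag{4.3}$$

To attain equality in (4.3), take $H=\beta\,\mathrm{Id}+(\tau^2-\beta/k)\mathbf 1\mathbf 1^\top$. Then $G=H+tt^\top$ has unit diagonal. Moreover, $H\succeq\tau^2\mathbf 1\mathbf 1^\top$, which gives the first and last constraints in (4.1). By the weighted AM–GM inequality, each principal minor of $H$ of order $j$ satisfies
$$\beta^j\Big(1-\frac jk+\frac jk\cdot\frac{k\tau^2}{\beta}\Big)\ge\big(\beta^{k-1}k\tau^2\big)^{j/k}=\sigma^{2j}.$$
So this point is feasible. The formula follows from $\rho=kt_0$ and $\rho_*=k\tau=ks\sigma$. ∎

## 5 Closing Remarks

For random max-affine functions, compatibility without transversality is typical over an exponentially wide range of sizes. The sum rule then fails in two stages: first for some data-dependent tilt, and later along a fixed direction.

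Our thresholds are sharp at the exponential scale. We have not treated the critical case $\Phi(s)=1$, and the polynomial correction to $(\sqrt5/2)^d$ remains open. It would also be interesting to find the corresponding thresholds for the nested sums and maxima of [12], where the choices at different layers are coupled.
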